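# Testing Edges by Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing edge in a causal diagram with hidden variables can often be exposed by a sequence of truncations. The resulting Verma constraint is a nested ratio of sums of probabilities, and existing methods for fitting it to data search only for a local maximum of the likelihood. We show that for discrete variables the problem is convex in suitable coordinates. For every diagram, every sequence of truncations and every data set, the likelihood under the constraints of that sequence is maximized by a convex program. The program has polynomial size in the numbers of variables and records, however deep the nesting. This gives an exactly computable likelihood ratio test for every directed edge that truncations identify. The result is sharp: imposing two sequences at once is NP-hard, already for one diagram with nine nodes. Even so, the same program, written for the entire nested Markov model, finds the global maximum for all data near a positive distribution in the model.

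## 1 Introduction

When some variables are hidden, two nodes of a causal diagram may be non-adjacent although no conditional independence holds between them. The missing edge may still constrain the observed distribution [Robins, 1986], [Verma and Pearl, 1990]. [Shpitser *et al.*, 2009] characterized the edges that can be tested through independences in identifiable interventional distributions. They showed that truncations, that is divisions by conditional distributions, expose all of them. Constraints of this kind define the nested Markov model [Richardson *et al.*, 2023], and for discrete variables there are no other equality constraints [Evans, 2018].

These results concern a distribution that is known exactly. To test an edge or choose a diagram from data, one must measure how far the data are from the constraint. One approach estimates the truncation weights and tests independence after reweighting [Bhattacharya and Nabi, 2022]. Another maximizes the likelihood by coordinate ascent [Drton and Richardson, 2008], [Evans and Richardson, 2010], [Shpitser *et al.*, 2012]. The constraints are nonlinear, so ascent does not certify a global maximum, and a null model fitted at the wrong maximum can be wrongly rejected. Recent work on efficient inference [Nabi *et al.*, 2026], [Wei, 2026] studies the local geometry of these models.

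We address the global problem. We write the truncations as equations between tables, and weaken each equation to an inequality. The inequalities are convex in the logarithms of the tables, but they allow probability mass to be lost. Our main theorem says that, for one sequence of truncations, the lost mass can always be put back (Theorem 3). We derive edge tests from this (Theorem 4). We then show that two sequences make the problem NP-hard (Theorem 5), and that the convex program is nevertheless exact near the model for any number of sequences (Theorem 6). Finally, the inequalities give bounds for edges that truncations cannot test (Theorem 7).

The idea of allowing mass to be lost, and restoring it between two margins, appears in work on no-signalling games [Ito, 2010], [Lancien and Winter, 2016]. The constraints there are linear. What is new here is that the relaxation also makes the nested products of causal models convex, and that a truncation sequence of any length never requires more than two margins at a time.

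## 2 An Example of a Convex Edge Test

Consider the diagram $W\to Z\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$. Truncating $Z$ shows that

$$\frac{\sum_w P(x,y\mid z,w)P(w)}{\sum_w P(x\mid z,w)P(w)}$$

does not depend on $z$. This tests the missing edge $Z\to Y$. Equivalently, $P=Q_Z(z\mid w)\,Q_{WXY}(w,x,y\mid z)$, where

$$\sum_w Q_{WXY}=Q_X(x\mid z)\,Q_Y(y\mid x),\qquad \sum_y Q_{WXY}=Q_{WX}(w,x\mid z),$$

$$\sum_w Q_{WX}=Q_X(x\mid z),\qquad \sum_x Q_{WX}=Q_W(w),$$

and each single-node table sums to one. The product in the first equation makes the solution set non-convex.

Now replace every equality in this system by $\le$, including the normalizations. Each condition then bounds a sum of unknowns by a product of unknowns, so it is convex in their logarithms. The log-likelihood is linear in the same logarithms. We have obtained a geometric program [Boyd and Vandenberghe, 2004].

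A solution may have total mass below one, and we repair it from the bottom up. First raise the single-node tables until they sum to one. Then $Q_{WX}$ has a row deficit and a column deficit with equal totals. Adding their product, divided by that total, removes both. The same step repairs $Q_{WXY}$. No entry has decreased, so the repaired solution is a global maximum of the original problem.

### 2.1 An Obstacle

The repair used the fact that two compatible margins can always be joined. Three cannot, in general: no distribution of three bits makes every pair unequal [Vorob'ev, 1962]. So we must show that long sequences of truncations never produce a third margin.

## 3 Preliminaries

Let $G$ be an acyclic diagram with directed and bidirected edges on a set $V$ of $n$ nodes. Node $v$ has a finite state space $\mathcal X_v$ with at least two values, and $K=|\mathcal X_V|$. Hidden variables are unrestricted. We fix a topological order and write $\mathrm{last}(S)$ for the last node of $S$.

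A set is *connected* if it is connected by the bidirected edges inside it. The *components* of $S$ are its maximal connected subsets. A *sink* of $S$ is a member with no child in $S$. We write $\bar S=S\cup Pa(S)$.

**Theorem 1** ([Tian and Pearl, 2002], [Kang and Tian, 2006]) *In a causal model with diagram $G$, let $Q[S]=P(x_S\mid do(x_{V\setminus S}))$. Then $Q[S]$ depends only on $x_{\bar S}$, and is the product of $Q[C]$ over the components $C$ of $S$. For every $v\in S$ we have $Q[S]\le Q[S\setminus v]$. If $v$ is a sink of $S$, then $\sum_{x_v}Q[S]=Q[S\setminus v]$.*

Let $T_Y$ be the largest connected set whose only sink is $Y$. By Theorem 4 of [Shpitser *et al.*, 2009], their method identifies an edge $X\to Y$ exactly when $X\notin T_Y$ and no other arrow leads from $X$ into $T_Y$. We call such an edge *identified*.

For a distribution $R$ and a non-negative table $Q$, let $D(R\|Q)=\sum_xR(x)\log(R(x)/Q(x))$. This function is jointly lower semicontinuous. If $Q$ has mass at most one, it is non-negative and vanishes only at $Q=R$. When $R$ is the empirical distribution of $N$ records, minimizing $D(R\|Q)$ is the same as maximizing the likelihood.

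## 4 Convexity of Truncations

We first specify which of the relations in Theorem 1 are to be imposed.

**Definition 1 (plan)** *A plan $\Gamma$ is built from the top down. The components of $V$ are active. Each active set $C$ is given a subset $\Gamma(C)\subseteq C$ containing $\mathrm{last}(C)$. For each $v\in\Gamma(C)$, the components of $C\setminus v$ are active. The plan is pure if each $\Gamma(C)$ consists of sinks of $C$.*

A *system* assigns a non-negative table $Q_C(x_{\bar C})$ to each active set. A set $S$ is *covered* if all its components are active. We then write $Q_S$ for the product of their tables, with $Q_\emptyset=1$.

**Definition 2 (feasible and exact systems)** *A system is feasible if, for all active $C$ and all $v\in\Gamma(C)$,*

$$\sum_{x_v}Q_C\le Q_{C\setminus v}\quad\text{when $v$ is a sink of $C$},\tag{1}$$

$$Q_C\le Q_{C\setminus v}\quad\text{otherwise}.\tag{2}$$

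*It is exact if, in addition, every inequality (1) is an equality. The model $\mathcal M(\Gamma)$ consists of the tables $Q_V$ of exact systems.*

By Theorem 1, $\mathcal M(\Gamma)$ contains every distribution generated by $G$.

The *nested plan* takes $\Gamma(C)$ to be all sinks of $C$. Its active sets are the intrinsic sets. The positive members of its model are precisely the positive nested Markov distributions, by the recursive factorization of that model [Richardson *et al.*, 2023], [Evans and Richardson, 2019]. We denote its model by $\mathcal N(G)$.

By Hölder's inequality, the entrywise geometric mean $Q^{1-t}\tilde Q^{t}$ of two feasible systems is feasible. This is the convexity we use. The next lemma shows that slack anywhere in a positive system appears as lost mass at the top.

**Lemma 1** *Let $Q$ be feasible.*

*(a) For covered $S$, $\sum_{x_S}Q_S\le1$, with equality if $Q$ is exact. Also $Q_V\le Q_C$ for every active $C$.*

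*(b) Suppose the plan is pure, $Q_V\ge\tau>0$, and $Q_V$ has mass $1-\varepsilon$. Then each inequality (1) has slack at most $(nK/\tau)^n\varepsilon$.*

*(c) For a pure plan, an exact system with $Q_V>0$ is determined by $Q_V$, through sums, products and quotients.*

*Proof:* List a covered set $S$ as $v_1,\dots,v_m$ in topological order, and put $S_j=\{v_1,\dots,v_j\}$. Each $S_j$ is covered, because $\mathrm{last}(C)\in\Gamma(C)$. The variable $x_{v_j}$ occurs in only one factor of $Q_{S_j}$. Hence $g_j=Q_{S_{j-1}}-\sum_{x_{v_j}}Q_{S_j}$ is non-negative, and

$$1-\sum_{x_S}Q_S=\sum_j\sum_{x_{S_{j-1}}}g_j.\tag{3}$$

This proves the first claim of (a). In particular, all tables are at most one.

Call $V$ and the sets $C\setminus v$ with $v\in\Gamma(C)$ *remainders*. We have $Q_C\le Q_{C\setminus v}$, and the table of a remainder is at most each of its factors. Going down the plan, $Q_V\le Q_S$ for every remainder and every active set $S$. This completes (a).

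For (b), let $d(S)$ be the largest value of (3), so that $d(V)=\varepsilon$. If $v\in\Gamma(C)$, summing (1) over $x_{C\setminus v}$ shows that both its slack and $d(C\setminus v)$ are at most $d(C)$. Next let $C$ be a component of a remainder $S$. For $v_j\in C$,

$$g_j=Q_{S_j\setminus C}\Big(Q_{C\cap S_{j-1}}-\sum_{x_{v_j}}Q_{C\cap S_j}\Big).$$

Here $g_j\le d(S)$ and $Q_{S_j\setminus C}\ge Q_{S_j}\ge Q_S\ge\tau$. So the bracket is at most $d(S)/\tau$, and (3) applied to $C$ gives $d(C)\le nK\,d(S)/\tau$. Every active set is reached after at most $n$ such passages to a component.

For (c), exactness makes $Q_{C\setminus v}$ a margin of $Q_C$, and each $Q_{S_j}$ a margin of $Q_S$. A component $C$ of $S$ has $Q_C=\prod_{v_j\in C}Q_{S_j}/Q_{S_{j-1}}$. □

The feasible systems form a compact set, so we can define

$$\Delta_\Gamma(R)=\min\{D(R\|Q_V):Q\text{ feasible}\}.\tag{4}$$

Compactness also makes $\Delta_\Gamma$ lower semicontinuous.

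**Theorem 2** *We have $\Delta_\Gamma\ge0$, and $\Delta_\Gamma$ vanishes on every distribution generated by $G$. If $\Gamma$ is pure and $R$ is positive, then $\Delta_\Gamma(R)=0$ if and only if $R\in\mathcal M(\Gamma)$.*

*Proof:* The first sentence follows from Lemma 1(a) and Theorem 1. Members of $\mathcal M(\Gamma)$ have value zero by definition. Conversely, value zero means $R=Q_V$ for a feasible system, and Lemma 1(b) with $\varepsilon=0$ makes that system exact. □

We now turn to truncations. Truncating a node with no bidirected path to a descendant removes a sink from its component. So does marginalizing a childless node. Any sequence of these operations can therefore be continued to an order of the following kind.

**Definition 3 (truncation order)** *A truncation order $\sigma$ removes the nodes one at a time, so that each is a sink of its component among the nodes then remaining. Its plan $\Gamma_\sigma$ assigns to $C$ the node $\mathrm{last}(C)$ and the node of $C$ that comes first in $\sigma$.*

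By induction, every set that remains at some stage of $\sigma$ is covered. So $\mathcal M(\Gamma_\sigma)$ requires every table along the sequence to factorize as the diagram says, with each factor depending only on its component and that component's parents.

Call a pure plan *narrow* if two conditions hold. First, $|\Gamma(C)|\le2$ for all active $C$. Second, whenever $a,b\in\Gamma(C)$ are distinct, $b\in\Gamma(C')$ for the component $C'$ of $C\setminus a$ containing $b$.

**Lemma 2** *The plan $\Gamma_\sigma$ is narrow and has at most $n^2$ active sets.*

*Proof:* Let $a$ be the $\sigma$-first node of a connected set $C$. When $a$ is removed, all of $C$ lies in its component, so $a$ is a sink of $C$. Thus the plan is pure. A node that is first or last in $C$ remains so in every subset containing it, so the plan is narrow.

Call the intersection of a final segment of $\sigma$ with an initial segment of the topological order a *rectangle*. We claim that each active set is a component of a rectangle. This holds for the components of $V$. Suppose it holds for $C$, with $\sigma$-first node $a$ and last node $b$. Then $C$ is also a component of the smallest rectangle containing it, which starts at $a$ and ends at $b$. Deleting $a$ or $b$ from that rectangle leaves a rectangle, and the claim follows by induction. In particular, the pair $(a,b)$ determines $C$. □

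**Lemma 3** *For a narrow plan, every feasible system $Q$ is entrywise at most some exact system $Q'$.*

*Proof:* We define $Q'_C$ by induction on $|C|$. For $v\in\Gamma(C)$, put

$$\delta_v=Q'_{C\setminus v}-\sum_{x_v}Q_C.$$

This is non-negative, since $Q'_{C\setminus v}\ge Q_{C\setminus v}$. It depends only on $x_{\bar C\setminus v}$, since $v$ is a sink. If $\Gamma(C)=\{v\}$, take $Q'_C=Q_C+\delta_v/|\mathcal X_v|$.

Suppose $\Gamma(C)=\{a,b\}$. The variable $x_b$ occurs in just one factor of $Q'_{C\setminus a}$. Narrowness and the induction hypothesis give $\sum_{x_b}Q'_{C\setminus a}=Q'_{C\setminus\{a,b\}}$, and likewise with $a$ and $b$ exchanged. Therefore

$$\sum_{x_b}\delta_a=Q'_{C\setminus\{a,b\}}-\sum_{x_a,x_b}Q_C=\sum_{x_a}\delta_b.$$

Call this common value $\delta$. Set $Q'_C=Q_C+\delta_a\delta_b/\delta$, adding nothing where $\delta=0$. The added term sums over $x_a$ to $\delta_a$, and over $x_b$ to $\delta_b$. Both required equalities follow. □

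**Theorem 3** *Let $\Gamma$ be narrow, for instance the plan of any truncation order in any diagram.*

*(a) For every distribution $R$,*
$$\Delta_\Gamma(R)=\min_{P\in\mathcal M(\Gamma)}D(R\|P).$$

*(b) If $R$ is positive, the minimizer is unique, and there is no other local minimizer among the positive members of $\mathcal M(\Gamma)$.*

*(c) If $\Gamma=\Gamma_\sigma$ and $R$ comes from $N$ records, (4) is a convex program with at most $n^2N$ unknowns and $2n^2N$ constraints. Its value can be found to within $\eta$ in time polynomial in $n$, $N$, $\log K$ and $\log(1/\eta)$.*

*Proof:* (a) Exact systems are feasible. Conversely, Lemma 3 turns an optimal feasible system into an exact one without lowering any entry of $Q_V$.

(b) Let $P_1$ be a minimizer, which must be positive, and let $P_0\ne P_1$ be another positive member of the model. Apply Lemma 3 to the geometric means of their systems. We obtain $P_t\in\mathcal M(\Gamma)$ with $P_t\ge P_0^{1-t}P_1^t$. For $0<t<1$ the right side has mass strictly below one, so the inequality is strict somewhere. Since $R$ is positive,

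$$D(R\|P_t)<(1-t)D(R\|P_0)+tD(R\|P_1)\le D(R\|P_0).$$

As $t\to0$, the lower bound on $P_t$ tends to the distribution $P_0$, which forces $P_t\to P_0$. Hence $P_0$ is not a local minimizer.

(c) Set to zero each entry of $Q_C$ whose argument matches no record. This preserves the objective. It also preserves feasibility: if a term on the left of (1) survives, all factors on the right match the same record and survive too. By Lemma 2, the stated numbers of entries and constraints remain.

In logarithmic coordinates the objective is linear and the constraints are convex. The uniform distribution is feasible, so at an optimum $Q_V\ge K^{-N}$ on every record. By Lemma 1(a), all the logarithms then lie in $[-N\log K,0]$. The system $Q_C=(2K)^{-|C|}$ satisfies each constraint with a factor of two to spare. These bounds are what the ellipsoid method requires [Grötschel *et al.*, 1988]. □

If every intrinsic set of $G$ has at most two sinks, the nested plan is narrow. For such diagrams, parts (a) and (b) apply to the entire nested Markov model.

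## 5 Testing an Edge

To calibrate a test we need the dimension of the model. The parameterization below is in the spirit of [Evans and Didelez, 2024].

**Lemma 4** *For a narrow plan, the positive members of $\mathcal M(\Gamma)$ form a smooth manifold of dimension*

$$d(\Gamma)=\sum_{C\text{ active}}|\mathcal X_{\bar C\setminus\Gamma(C)}|\prod_{v\in\Gamma(C)}(|\mathcal X_v|-1).$$

*Proof:* Build a positive exact system from the bottom up. If $\Gamma(C)=\{v\}$, then $Q_C/Q_{C\setminus v}$ is an arbitrary positive conditional distribution of $x_v$. If $\Gamma(C)=\{a,b\}$, fix the other arguments. Then $Q_C$ is a positive matrix with prescribed row and column sums, whose totals agree as in Lemma 3. Such matrices correspond smoothly and bijectively to their freely chosen odds ratios [Sinkhorn, 1967]. There are $d(\Gamma)$ parameters in all. The formulas of Lemma 1(c) give a smooth left inverse on the positive simplex, so the parameterization is an embedding. □

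Fig. 1 gives the test. Its first step can always be carried out. Suppose the remaining set strictly contains $T_Y$. If some component omits $Y$, remove a sink of that component. Otherwise the set is connected, and by maximality of $T_Y$ it has a sink other than $Y$. This sink lies outside $T_Y$, because every other member of $T_Y$ has a child in $T_Y$.

> function **Convex-Test**$(R,N,G,e)$
>
> INPUT: the empirical distribution $R$ of $N$ records, a diagram $G$, an identified edge $e$ from $X$ to $Y$.
>
> OUTPUT: a statistic for the absence of $e$, and its degrees of freedom.
>
> 1. Repeatedly remove a node outside $T_Y$ that is a sink of its component. Then remove $T_Y$ in reverse topological order. Call this order $\sigma$.
> 2. Let $\Gamma_1$ be the plan of $\sigma$ in $G$, and $\Gamma_0$ its plan in $G\setminus e$.
> 3. Solve (4) for both plans.
> 4. Return $\Lambda=2N(\Delta_{\Gamma_0}(R)-\Delta_{\Gamma_1}(R))$ and $f=d(\Gamma_1)-d(\Gamma_0)$.

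Figure 1: A likelihood ratio test for an identified edge.

**Theorem 4** *For every data set, $\Lambda$ is the likelihood ratio statistic for $\mathcal M(\Gamma_0)$ within $\mathcal M(\Gamma_1)$. Suppose the records are drawn independently from $P$.*

*(a) If $P$ is positive and generated by $G\setminus e$, then $\Lambda$ converges in distribution to $\chi^2_f$.*

*(b) If $P$ is generated by $G\setminus e$, positive or not, then with probability at least $1-\alpha$,*
$$N\Delta_{\Gamma_0}(R)\le K\log(N+1)+\log(1/\alpha)\quad\text{for all }N.$$

*(c) If $P$ is positive and generated by $G$, and $Q[T_Y]$ depends on the value of $X$, then $\Lambda$ and $N\Delta_{\Gamma_0}(R)$ almost surely grow linearly in $N$.*

The dependence in (c) holds whenever $e$ is present and the model is identifiable faithful in the sense of [Shpitser *et al.*, 2009].

*Proof:* The two plans have the same active sets and steps. They differ only in that some tables of $\Gamma_0$ may not depend on $X$. So $\mathcal M(\Gamma_0)\subseteq\mathcal M(\Gamma_1)$, and the first claim is Theorem 3(a). Part (a) follows from Lemma 4 and Wilks' theorem.

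Part (b) uses the mixture argument of [Wasserman *et al.*, 2020]. Let $M_N$ be the likelihood averaged over the uniform prior on the simplex. It is at least $(N+1)^{-K}$ times the likelihood under $R$. Its ratio to the likelihood under $P$ is therefore at least $(N+1)^{-K}e^{ND(R\|P)}$. That ratio is a non-negative supermartingale starting at one, so it ever exceeds $1/\alpha$ with probability at most $\alpha$. Finally, $\Delta_{\Gamma_0}(R)\le D(R\|P)$.

For (c), suppose $P\in\mathcal M(\Gamma_0)$. Its exact system is also exact for $\Gamma_1$, so by Lemma 1(c) it consists of the tables $Q[C]$. But $T_Y$ is active, and its table in $\Gamma_0$ does not depend on $X$. This is a contradiction, so $\Delta_{\Gamma_0}(P)>0$ by Theorem 2. Since $R\to P$, lower semicontinuity keeps $\Delta_{\Gamma_0}(R)$ away from zero, while $\Delta_{\Gamma_1}(R)\le D(R\|P)\to0$. □

## 6 Several Sequences at Once

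Causal discovery requires fitting all the constraints of a diagram together. We first show that Theorem 3 cannot be extended to this task unless P equals NP.

**Theorem 5** *There is a diagram $G$ with nine nodes for which it is NP-hard, given the state spaces and the records, to compute the maximized log-likelihood over $\mathcal N(G)$ to within $1/2$. This model is defined by the steps of just two truncation orders.*

*Proof:* The nodes $I,J,W_1,W_2$ are inputs. They form a complete directed acyclic graph and have no bidirected edges. The other nodes are $A_1,A_2,B_1,B_2,Z$, with arrows

$$I\to A_1,A_2,Z;\qquad J\to B_1,B_2,Z;\qquad W_k\to A_k,B_k\quad(k=1,2).$$

The bidirected edges are $A_1\leftrightarrow A_2$, $B_1\leftrightarrow B_2$, and one from $Z$ to each of these four nodes. A member of $\mathcal N(G)$ consists of an arbitrary input distribution and a conditional distribution of the other five nodes, subject to two conditions:

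* (i) The margin of $(A_k,B_k,Z)$ does not depend on $W_{3-k}$.
* (ii) The margin of $(A_1,A_2,B_1,B_2)$ is the product of a law for $(A_1,A_2)$ not depending on $J$ and a law for $(B_1,B_2)$ not depending on $I$.

All other equalities of the nested plan follow from these by summation. Put $Z$ last in the topological order. Then (i) and (ii) are imposed by combining two truncation orders, one beginning with $A_1,B_1$ and the other with $A_2,B_2$.

*The reduction.* It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be given signs so that no triple has three equal signs [Lovász, 1973]. Given a hypergraph, let $I$ range over its vertices and triples, and $J$ over its vertices and four extra values. Let $A_k\in\{\pm1\}^3$, let $B_k,Z\in\{\pm1\}$, and let $W_k\in\{0,1\}$. We attach a monomial $L(a,b)$ and a number $r$ to certain pairs $(i,j)$:

| $(i,j)$ | $L$ | $r$ |
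|---|---|---|
| a vertex and itself | $a^1b$ | $1$ |
| a triple and its $l$-th vertex | $a^lb$ | $2/5$ |
| a triple and the first three extra values | $a^1a^2,\ a^1a^3,\ a^2a^3$ respectively | $-1/5$ |
| a triple and the fourth extra value | $a^1a^2a^3$ | $0$ |

Let $m$ be the number of these pairs. The distribution $R$ chooses one of them uniformly, and chooses $(W_1,W_2)$ uniformly from $(1,0)$ and $(0,1)$. The variables $A_1,A_2,B_1,B_2$ are independent and uniform. At $(1,0)$ we set $Z=L(A_1,B_1)$. At $(0,1)$ we set $Z=\xi L(A_2,B_2)$, where $\xi$ is an independent sign of mean $r$. This $R$ is the empirical distribution of $N=5120m$ records.

*If valid signs $s_v$ exist, then $R\in\mathcal N(G)$.* For a vertex $v$, put $\alpha_v=(s_v,1,1)$ and $\beta_v=s_v$. For an extra value $j$, put $\beta_j=1$. For a triple $i$ with signs $s_1,s_2,s_3$, let $\alpha_i$ be random, with law

$$\Pr(\alpha_i=a)=\frac18\Big(1+\frac25\sum_ls_la^l-\frac15\sum_{l<l'}a^la^{l'}\Big).$$

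If the coordinates of $a$ are equal, the bracket is at least $1-\frac25-\frac35$. Otherwise it is at least $1-\frac65+\frac15$. So this is a distribution, and $L(\alpha_i,\beta_j)$ has mean $r$ for every listed pair.

We extend the conditional law of $R$ to all inputs. At $(0,0)$, make everything independent and uniform. At $(1,1)$, draw $A_1,B_1$ independently and uniformly, and set $A_2=A_1\alpha_i$ coordinatewise, $B_2=B_1\beta_j$ and $Z=L(A_1,B_1)$. For unlisted pairs use the same rules, but make $Z$ an independent fair sign. Condition (ii) is immediate. For a listed pair, $Z$ is a fair sign independent of $(A_k,B_k)$ when $W_k=0$. At $(1,1)$ we have $Z=L(A_1,B_1)=L(\alpha_i,\beta_j)L(A_2,B_2)$. These facts give (i).

*If $D(R\|P)\le1/(4000m)$ for some $P\in\mathcal N(G)$, then valid signs exist.* At each of the $2m$ observed inputs, the conditional divergence is at most $1/2000$. By Pinsker's inequality, the two conditional laws are within $1/60$ in total variation.

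Consider the conditional law of $P$ at $(1,1)$, and put $\alpha_i=A_1A_2$ and $\beta_j=B_1B_2$. By (ii) these are independent, with laws depending only on $i$ and $j$ respectively. By (i), for a listed pair, $Z=L(A_1,B_1)$ except with probability at most $1/60$, and the mean of $ZL(A_2,B_2)$ is within $1/30$ of $r$. Hence the mean of $L(\alpha_i,\beta_j)$ is within $\gamma=1/15$ of $r$.

The first row of the table gives $|E\beta_v|\ge1-\gamma$. Let $s_v$ be the sign of $E\beta_v$. The second row then gives $s_vE\alpha_i^l\ge2/5-2\gamma$ when $v$ is the $l$-th vertex of $i$. If some triple had all signs equal to $s$, Fourier inversion would give

$$8\Pr\big(\alpha_i=(-s,-s,-s)\big)\le1-3\big(\tfrac25-2\gamma\big)+3\big(-\tfrac15+\gamma\big)+\gamma=-\tfrac45+10\gamma<0.$$

So the signs are valid.

The maximized log-likelihood thus equals its unrestricted value when valid signs exist. Otherwise it is smaller by more than $N/(4000m)>1$. □

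This hardness disappears for large samples from a positive distribution.

**Theorem 6** *Let $G$ be any diagram, $\Gamma$ its nested plan, and $P\in\mathcal N(G)$ positive. For all $R$ in a neighborhood of $P$, every solution of (4) is exact, and its table $Q_V$ is the unique global maximizer of the likelihood over $\mathcal N(G)$.*

*Proof:* Let $R\to P$ along a sequence, and let $Q$ be optimal for $R$. Then $D(R\|Q_V)\le D(R\|P)\to0$, so $Q_V\to P$. Eventually all tables are bounded below by a fixed $\tau>0$, and the lost mass $\varepsilon$ tends to zero. By Lemma 1(b), all slacks are $O(\varepsilon)$.

We construct an exact system $Q'=Q+O(\varepsilon)$ by induction on $|C|$. For each nonempty set $A$ of sinks of $C$, the set $C\setminus A$ is covered. Put

$$\delta_A=Q'_{C\setminus A}-\sum_{x_A}Q_C,\qquad Q'_C=Q_C+\sum_{A\ne\emptyset}(-1)^{|A|+1}\frac{\delta_A}{|\mathcal X_A|}.$$

Summing out the nodes of $A$ one at a time shows that $\delta_A=O(\varepsilon)$. For a sink $v\notin A$, the induction hypothesis gives $\sum_{x_v}\delta_A=\delta_{A\cup v}$. So when the correction is summed over $x_v$, the terms for $A$ and $A\cup v$ cancel, leaving only $\delta_{\{v\}}$. Hence $\sum_{x_v}Q'_C=Q'_{C\setminus v}$. The corrections may be negative, but $Q'$ is positive once $\varepsilon$ is small.

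Using $\log t\ge1-1/t$, we obtain

$$D(R\|Q_V)-D(R\|Q'_V)\ge\sum_x\frac{R}{Q'_V}(Q'_V-Q_V)\ge\varepsilon-O(\varepsilon)\max_x\Big|\frac{R}{Q'_V}-1\Big|.$$

The maximum tends to zero. Optimality of $Q$ therefore forces $\varepsilon=0$ eventually, and then $Q$ is exact by Lemma 1(b). Since the sequence was arbitrary, this holds throughout a neighborhood of $P$.

Finally, two different optimal tables $Q_V$ would have an optimal geometric mean of mass below one, which we have just excluded. □

**Corollary 1** *Score each diagram on $V$ by $N\Delta_\Gamma(R)+\frac12\dim\mathcal N(G)\log N$, using its nested plan. If the records come from a positive distribution, then almost surely, for all large $N$, this score selects the same diagrams as BIC computed with exact global maxima.*

*Proof:* If $\mathcal N(G)$ contains the true distribution $P$, the two scores eventually agree by Theorem 6. They are $O(\log N)$, by the bound on $ND(R\|P)$ in the proof of Theorem 4(b). A complete diagram is always of this kind. For any other diagram, both scores grow linearly, by Theorem 2 and lower semicontinuity. □

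The nested plan can have exponentially many active sets. Its program has at most $N$ unknowns for each of them.

## 7 Edges That Truncations Cannot Test

So far we have not used the inequalities (2). The *full plan* takes $\Gamma(C)=C$, and its program is still convex. For $Z\to X\to Y$ with $X\leftrightarrow Y$, it requires $P(x,y\mid z)\le Q_Y(y\mid x)$, which is the instrumental inequality [Pearl, 1995]. In general it implies the following relation between entropies.

**Theorem 7** *Remove the nodes of $G$ in any order. Let $C_v$ be the component of $v$ when it is removed, and let $F$ be the set of nodes that are then sinks of $C_v$. Every distribution that is feasible for the full plan, and so every distribution generated by $G$, satisfies*

$$\sum_{v\in F}H(v\mid\bar C_v\setminus v)\le H(V).$$

*Proof:* On its support, $P=\prod_vq_v$ with $q_v=Q_{C_v}/Q_{C_v\setminus v}$. For $v\notin F$, (2) gives $q_v\le1$. For $v\in F$, (1) gives $\sum_{x_v}q_v\le1$, so $E[-\log q_v]\ge H(v\mid\bar C_v\setminus v)$. Now sum over $v$. □

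For the Verma graph $X\to W\to Z\to Y$, $W\leftrightarrow Y$, the order $Z,X,W,Y$ gives $I(X;Y,Z)\le I(W;Z)$. This needs neither weights nor positivity.

Nodes $X$ and $Y$ are *densely connected* if $X\in Pa(T_Y)$, or $Y\in Pa(T_X)$, or some connected set contains both and has no other sink [Shpitser *et al.*, 2018]. Such nodes can be equal while independent of everything else [Evans, 2021]. Theorem 7 limits how much information they can share in this way. Earlier bounds of this type require d-separation after deleting a set of nodes [Evans, 2012], [Finkelstein *et al.*, 2021].

**Corollary 2** *Suppose $X$ and $Y$ are not densely connected once a set $B$ of other nodes is deleted. If $G$ generates a distribution in which the nodes other than $X,Y$ are independent of each other and of $(X,Y)$, then $I(X;Y)\le H(B)$.*

*Proof:* Remove $B$ first. Then remove sinks of components, other than $X$ and $Y$, for as long as possible. By assumption two components remain, with only sinks $X$ and $Y$, and neither node is a parent of the other's component. Remove $X$ and $Y$, and then the rest by sinks. In Theorem 7 drop any terms belonging to $B$. Each remaining conditional entropy equals the marginal entropy, and cancellation leaves $H(X)+H(Y)\le H(X,Y)+H(B)$. □

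## Conclusion

The constraints exposed by one sequence of truncations can be fitted exactly by a convex program of polynomial size. Every identified directed edge therefore has a computable likelihood ratio test. With two sequences the fitting problem becomes NP-hard, but the convex program remains exact near positive distributions in the model, which is enough for model selection in large samples.

These results assume finite state spaces. The full plan captures instrumental inequalities but not Bell inequalities, so it does not describe the hidden variable model completely. It remains open to characterize the diagrams whose nested program is exact for all data, and to bound the neighborhood in Theorem 6 independently of the state spaces.

## References

[Bhattacharya and Nabi, 2022] R. Bhattacharya and R. Nabi. On testability of the front-door model via Verma constraints. In *UAI*, 2022.

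[Boyd and Vandenberghe, 2004] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[Drton and Richardson, 2008] M. Drton and T. S. Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society B*, 70, 2008.

[Evans, 2012] R. J. Evans. Graphical methods for inequality constraints in marginalized DAGs. In *Machine Learning for Signal Processing*, 2012.

[Evans, 2018] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46:2623–2656, 2018.

[Evans, 2021] R. J. Evans. Dependency in DAG models with hidden variables. In *UAI*, 2021.

[Evans and Didelez, 2024] R. J. Evans and V. Didelez. Parameterizing and simulating from causal models. *Journal of the Royal Statistical Society B*, 86, 2024.

[Evans and Richardson, 2010] R. J. Evans and T. S. Richardson. Maximum likelihood fitting of acyclic directed mixed graphs to binary data. In *UAI*, 2010.

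[Evans and Richardson, 2019] R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25, 2019.

[Finkelstein *et al.*, 2021] N. Finkelstein, B. Zjawin, E. Wolfe, I. Shpitser, and R. W. Spekkens. Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. In *UAI*, 2021.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Ito, 2010] T. Ito. Polynomial-space approximation of no-signaling provers. In *ICALP*, 2010.

[Kang and Tian, 2006] C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. In *UAI*, 2006.

[Lancien and Winter, 2016] C. Lancien and A. Winter. Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction. *Chicago Journal of Theoretical Computer Science*, 2016.

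[Lovász, 1973] L. Lovász. Coverings and colorings of hypergraphs. In *Fourth Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1973.

[Nabi *et al.*, 2026] R. Nabi, A. Guo, and L. Liu. Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602, 2026.

[Pearl, 1995] J. Pearl. On the testability of causal models with latent and instrumental variables. In *UAI*, 1995.

[Richardson *et al.*, 2023] T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51, 2023.

[Robins, 1986] J. M. Robins. A new approach to causal inference in mortality studies with sustained exposure periods. *Mathematical Modelling*, 7:1393–1512, 1986.

[Shpitser *et al.*, 2009] I. Shpitser, T. S. Richardson, and J. M. Robins. Testing edges by truncations. In *IJCAI*, 2009.

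[Shpitser *et al.*, 2012] I. Shpitser, T. S. Richardson, J. M. Robins, and R. J. Evans. Parameter and structure learning in nested Markov models. arXiv:1207.5058, 2012.

[Shpitser *et al.*, 2018] I. Shpitser, R. J. Evans, and T. S. Richardson. Acyclic linear SEMs obey the nested Markov property. In *UAI*, 2018.

[Sinkhorn, 1967] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 74, 1967.

[Tian and Pearl, 2002] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *UAI*, 2002.

[Verma and Pearl, 1990] T. S. Verma and J. Pearl. Equivalence and synthesis of causal models. Technical Report R-150, UCLA, 1990.

[Vorob'ev, 1962] N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7, 1962.

[Wasserman *et al.*, 2020] L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *Proceedings of the National Academy of Sciences*, 117, 2020.

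[Wei, 2026] H. Wei. Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939, 2026.
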